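# A Short Convergence Proof for the $L_q$ Weiszfeld Algorithm in Non-Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $L_q$ Weiszfeld algorithm, $1\le q<2$, minimizes a sum of $q$-th powers of distances by repeated weighted averaging in a tangent space. Aftab, Hartley and Trumpf gave a convergence theorem for it on complete manifolds of non-negative sectional curvature. The data lie in a ball of radius less than half the weak convexity radius, and not on one geodesic. Logarithms and weights are computed in the concentric ball of twice the radius. From any starting point that costs no more than the centre, the iterates either hit a data point or converge to the global minimum. This paper gives a short, self-contained proof of that theorem from two inequalities for the logarithm map. The proof needs no abstract convergence theorem, no invariance of domain, no comparison triangles and no earlier result on the location of the mean. It also covers every starting point in the data ball.

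**Index Terms**—Weiszfeld algorithm, $L_q$ mean, weakly convex set, non-negative curvature.

## 1 Introduction / Literature Review

This paper gives a simpler proof of the convergence theorem of Aftab, Hartley and Trumpf [4, Theorem 3.6]. For points $y_1,\dots,y_k$ on a Riemannian manifold $\mathcal M$ with distance $d$, and for $1\le q<2$, the problem is to minimize

$$C_q(x)=\sum_{i=1}^k d(x,y_i)^q .$$

The algorithm moves the current estimate along a weighted average of the tangent vectors that point to the data.

For $q=1$ in Euclidean space the method is due to Weiszfeld [11]. Its behaviour near a data point was analysed by Kuhn [9]. Beck and Sabach [5] give a modern treatment based on a quantitative decrease of the cost, and Lai et al. [10] treat a modified Euclidean iteration for $1\le q<2$.

Fletcher, Venkatasubramanian and Joshi [7] carried the case $q=1$ to manifolds of non-negative curvature, using Toponogov's theorem. Yang [12] removed the condition on the sign of the curvature by changing the step sizes. The theorem of [4] keeps Weiszfeld's step, covers $1\le q<2$, and allows a larger ball than [7]. We know of no other proof in that generality.

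The proof in [4] first shows that the whole sequence converges, by two general theorems on descent maps, and then identifies the limit. Here we show directly that every accumulation point is the strict global minimum, so that convergence is automatic. The geometry is reduced to a *hinge inequality*, which comes from the curvature, and a *tangent inequality*, which comes from convexity. Together they give the decrease of the cost and the uniqueness and location of the minimum. They also keep the iterates in the region where the algorithm is defined. Afsari, Tron and Vidal [2] identify such confinement as the main difficulty for the related constant-step methods with $q\ge2$.

Several ingredients are borrowed. Descent by hinge comparison appears in [7], [4], and the Taylor form of that comparison appears in [12]. Concavity is a standard justification of reweighting; see [3]. The inward direction of the mean logarithm outside the data ball goes back to Karcher [8], and reflection in the boundary of that ball is Afsari's idea [1]. The optimality condition at a data point and the identity (9) follow [9], [12], [4]. What this paper adds is the invariant region of Sections 3.2 and 3.3, the short derivations of strictness and reflection in Section 2.3, and the direct treatment of accumulation points in Section 3.4.

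## 2 $L_q$ Weiszfeld Algorithm

### 2.1 Weakly convex sets

Following [4], a set is *weakly convex* if any two of its points are joined by exactly one geodesic within the set, and no path between them within the set is shorter. The *weak convexity radius* $r_{\rm wcon}$ is the largest value such that every open ball $B(c,R)$ with $R<r_{\rm wcon}$ is weakly convex, with $d(c,\cdot)$ convex along the geodesics in that ball.

**Standing assumptions.** The manifold $\mathcal M$ is complete and has non-negative sectional curvature, and $1\le q<2$. The points $\mathcal Y=\{y_1,\dots,y_k\}$ lie in an open ball $B(o,\rho)$ with $\rho<r_{\rm wcon}/2$, and they do not all lie on one geodesic. Repeated points are allowed.

We scale the metric so that $\rho=1$, fix $R$ with $2<R<r_{\rm wcon}$, and write

$$r(x)=d(o,x),\qquad U=B(o,R),\qquad \bar B=\{x: r(x)\le1\}.$$

For $x,y\in U$, let $\log_x y$ be the initial velocity of the geodesic $[0,1]\to U$ from $x$ to $y$, and put $\delta(x,y)=\|\log_xy\|$. Since $r$ is convex, this geodesic stays in every ball about $o$ that contains its end points. On $B(o,2\rho)$ our logarithm is therefore the one specified in [4, Section 7.2].

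The distances $d$ and $\delta$ can differ, but for $x,y\in U$,

$$d(x,y)\le\delta(x,y)\le r(x)+r(y), \tag{1}$$

$$\delta(x,y)=d(x,y)\quad\text{if}\quad d(x,y)+r(x)+r(y)\le4. \tag{2}$$

For (1), join $x$ to $y$ through $o$. For (2), a path from $x$ to $y$ that leaves $U$ has length at least $2R-r(x)-r(y)>d(x,y)$, so a minimizing geodesic stays in $U$. In particular, $\delta(\cdot,o)=r$ on $U$, and $\delta=d$ on $\bar B\times\bar B$.

**Lemma 2.1.** *The map $(x,y)\mapsto\log_xy$ is smooth on $U\times U$. For all $x,y,z\in U$ the hinge inequality holds:*

$$\delta(z,y)\le\|\log_xz-\log_xy\|. \tag{3}$$

*If $c=o$ and $x,z\in U$, or if $c,x,z\in\bar B$, the tangent inequality holds:*

$$\langle\log_xc,\log_xz\rangle\ge d(x,c)\,\big(d(x,c)-d(z,c)\big). \tag{4}$$

The proof is in Appendix A.

### 2.2 Algorithm

For $x\in U\setminus\mathcal Y$, define

$$w_i(x)=\|\log_xy_i\|^{q-2},\qquad v(x)=\frac{\sum_i w_i(x)\log_xy_i}{\sum_i w_i(x)},\qquad W(x)=\exp_x v(x). \tag{5}$$

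Put $W(y_i)=y_i$. The algorithm is $x^{t+1}=W(x^t)$.

**Remark.** In [4] the weights are written both as $\|\log_xy_i\|^{q-2}$ and as $d(x,y_i)^{q-2}$, and the two forms are identified. We use the first, which is the one the descent argument of [4] requires. The cost $C_q$ always refers to the true distance $d$ on $\mathcal M$.

### 2.3 Convexity and minima of the $L_q$ cost

For $p\in\bar B$, let $m$ be the number of indices with $y_i=p$, and let

$$g=\sum_{y_i\ne p}d(p,y_i)^{q-2}\log_py_i .$$

Call $p$ *stationary* if $g=0$, or if $q=1$ and $\|g\|\le m$.

**Lemma 2.2.** *If $p\in\bar B$ is stationary, then $C_q(z)>C_q(p)$ for every $z\in\mathcal M\setminus\{p\}$.*

*Proof:* **Points in the ball.** Let $z\in\bar B\setminus\{p\}$ and $u=\log_pz$. For a data point $y\ne p$, let $n$ be the unit vector along $\log_py$. By (4),

$$d(z,y)\ge d(p,y)-\langle n,u\rangle. \tag{6}$$

Suppose equality holds. Prolong the geodesic from $p$ to $y$ by a small length $\varepsilon>0$ inside $\bar B$, to a point $y'$. Applying (6) with $y'$ in place of $y$ gives $d(z,y')\ge d(z,y)+\varepsilon$. The path from $z$ through $y$ to $y'$ is then minimizing, so it has no corner. Thus $p,y,z$ lie on one geodesic in $\bar B$, and $n$ is parallel to $u$.

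The data do not all lie on one geodesic, so (6) is strict for at least one data point. Using $b^q\ge a^q+qa^{q-1}(b-a)$ and summing over the data, we obtain

$$C_q(z)>C_q(p)-q\langle g,u\rangle+m\|u\|^q\ge C_q(p).$$

**Points outside the ball.** It is enough to find $z'\in\bar B$ that is strictly closer than $z$ to every data point $y$. If $r(z)\ge2$, take $z'=o$.

Otherwise $r(z)=1+e$ with $0<e<1$. Take $z'$ on the segment from $o$ to $z$ with $r(z')=1-e$, so that $\log_zz'=\frac{2e}{1+e}\log_zo$. Since $d(z',y)<2-e$, we may assume $d(z,y)\le2-e$, and then $\delta(z,y)=d(z,y)$ by (2). Inequality (4) with $c=o$ gives $\langle\log_zz',\log_zy\rangle>2e^2$. Hence, by (3),

$$d(z',y)^2\le4e^2-2\langle\log_zz',\log_zy\rangle+d(z,y)^2<d(z,y)^2. \qquad\square$$

### 2.4 Convergence theorem

**Theorem 2.3.** *Let $\mathcal M$ be a complete Riemannian manifold of non-negative sectional curvature, and let $1\le q<2$. Let $y_1,\dots,y_k$ lie in $B(o,\rho)$, with $\rho<r_{\rm wcon}/2$, and not all on one geodesic. Suppose that $x^0$ belongs to*

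$$\mathcal D=\{x\in\mathcal M: C_q(x)\le C_q(o)\}$$

*or to the closed ball $\bar B(o,\rho)$. Then all iterates of (5) are defined and lie in $B(o,2\rho)$. Either some iterate equals a data point, where the sequence then stays, or the sequence converges to the unique global minimum of $C_q$ on $\mathcal M$.*

The case $x^0\in\mathcal D$ is [4, Theorem 3.6].

## 3 Proof of convergence of the $L_q$ Weiszfeld algorithm

For $x\in U$, put

$$N(x)=\Big(\frac1k\sum_i\delta(x,y_i)^q\Big)^{2/q},\qquad e(x)=\max\{r(x)-1,\,0\},$$

and define

$$\Omega=\{x: r(x)<2,\ \ N(x)<4+e(x)^2\}.$$

**Outline 1.** *The four subsections establish the following statements in turn.*

1) *A step decreases $N$ for as long as it stays in $U$.*
2) *A step that starts in $\Omega$ stays in $U$ and ends in $\Omega$.*
3) *The initial point lies in $\Omega$.*
4) *If no iterate is a data point, every accumulation point is stationary.*

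### 3.1 Decrease along a step

**Lemma 3.1.** *Let $x\in U\setminus\mathcal Y$, $v=v(x)$ and $\gamma(s)=\exp_x(sv)$. If $0\le s\le1$ and $\gamma([0,s])\subset U$, then*

$$N(\gamma(s))\le N(x)-s\|v\|^2. \tag{7}$$

*Proof:* The power mean $\Phi(b)=(\frac1k\sum_i b_i^{q/2})^{2/q}$ has exponent $q/2<1$, so it is concave on $[0,\infty)^k$. It is also homogeneous of degree one. Let $(\mu_i)$ be its gradient at the point $(\delta(x,y_i)^2)_i$. Then $\Phi(b)\le\sum_i\mu_ib_i$ for all $b$, with equality at that point.

The $\mu_i$ are proportional to the weights $w_i(x)$, and taking $b=(1,\dots,1)$ shows that $\sum_i\mu_i\ge1$. Since $\log_x\gamma(s)=sv$, inequality (3) gives

$$N(\gamma(s))\le\sum_i\mu_i\|sv-\log_xy_i\|^2=N(x)-s(2-s)\|v\|^2\sum_i\mu_i\le N(x)-s\|v\|^2.\qquad\square$$

### 3.2 An invariant region

**Lemma 3.2.** *If $x\in\Omega\setminus\mathcal Y$, then $W(x)\in\Omega$ and*

$$e(x)^2\le\|v(x)\|^2\le N(x)-N(W(x)). \tag{8}$$

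*Proof:* Keep the notation of Lemma 3.1, and put $a=r(x)<2$. Averaging (4), with $c=o$ and $z=y_i$, gives

$$\langle\log_xo,v\rangle\ge a(a-1).$$

By the Cauchy–Schwarz inequality, $\|v\|\ge e(x)$.

Suppose that $\gamma$ reaches the sphere $r=2$ for the first time at some $s\in(0,1]$. Every data point is at distance greater than $1$ from $\gamma(s)$, so $N(\gamma(s))>1$. By (7), $s\|v\|^2<N(x)-1<3+(a-1)^2$. Now (3) gives

$$4\le\|sv-\log_xo\|^2<a^2-2sa(a-1)+s\big(3+(a-1)^2\big)=a^2+s(4-a^2)\le4,$$

which is a contradiction.

The whole step therefore lies in $B(o,2)$, and (7) with $s=1$ completes (8). Finally, $N(W(x))\le N(x)-e(x)^2<4$, so $W(x)\in\Omega$. $\square$

### 3.3 The initial point

**Lemma 3.3.** *Both $\bar B$ and $\mathcal D$ are contained in $\Omega$.*

*Proof:* On $\bar B$ we have $N<4$ by (1).

Let $x\in\mathcal D$ and $d_i=d(x,y_i)$. The average of the $d_i$ is at most $(C_q(x)/k)^{1/q}\le(C_q(o)/k)^{1/q}<1$. Some $d_i$ is therefore less than $1$, so $r(x)<2$ and $e=e(x)<1$.

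Put $\delta_i=\delta(x,y_i)$. By the triangle inequality and (1), $e\le d_i\le\delta_i\le2+e$. By (2), $\delta_i=d_i$ whenever $d_i\le2-e$.

Let $\ell$ be the increasing affine function with $\ell(e)=e^2$ and $\ell(2-e)=(2+e)^2$. On $[e,2-e]$ we have $\ell(\tau)\ge\tau^2$, because this holds at both ends. Beyond $2-e$ we have $\ell(\tau)\ge(2+e)^2$. Hence $\delta_i^2\le\ell(d_i)$ for every $i$, and

$$N(x)\le\frac1k\sum_i\delta_i^2\le\ell\Big(\frac1k\sum_id_i\Big)<\ell(1)=2+2e+e^2<4+e^2.\qquad\square$$

### 3.4 Convergence to the $L_q$ minimum

By Lemmas 3.2 and 3.3, all iterates are defined and lie in $\Omega$. Assume that none is a data point. Summing (8) shows that $\|v(x^t)\|\to0$, and hence $e(x^t)\to0$. Every accumulation point $p$ therefore lies in $\bar B$. We show that $p$ is stationary.

If $p\notin\mathcal Y$, then $v(p)=0$ by continuity, so $g=0$.

If $p\in\mathcal Y$, the numbers $\varepsilon_t=d(x^t,p)$ are positive and have infimum zero. There are thus infinitely many $t$ for which $\varepsilon_{t+1}$ is smaller than all its predecessors. We take all limits along these $t$. Then

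$$\varepsilon_{t+1}<\varepsilon_t\le\varepsilon_{t+1}+\|v(x^t)\|\longrightarrow0 .$$

Put $S_t=\sum_iw_i(x^t)=m\,\varepsilon_t^{\,q-2}+O(1)$. Each step stays in $U$, so $\log_{x^t}x^{t+1}=v(x^t)$, and (5) can be rearranged as

$$S_t\big(\log_{x^t}x^{t+1}-\log_{x^t}p\big)=\sum_{y_i\ne p}w_i(x^t)\big(\log_{x^t}y_i-\log_{x^t}p\big). \tag{9}$$

The right side tends to $g$. The logarithm is smooth, and the differential of $z\mapsto\log_xz$ at $x=z=p$ is the identity. By the mean value inequality, the bracket on the left has norm at most $(1+o(1))\,\varepsilon_{t+1}$. Since $\varepsilon_{t+1}<\varepsilon_t$,

$$\|g\|\le\lim S_t\,\varepsilon_t=\lim m\,\varepsilon_t^{\,q-1}=\begin{cases}m,&q=1,\\0,&q>1.\end{cases}$$

So $p$ is stationary in this case too.

By Lemma 2.2, every accumulation point is the unique global minimum of $C_q$. The sequence lies in the compact ball $\bar B(o,2)$, so it converges to that point. Theorem 2.3 is proved. $\square$

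## 4 Remarks

### 4.1 The choice of logarithm

The logarithm prescribed in [4] cannot be replaced by the logarithm of smallest norm. Take $q=1$ on the flat cylinder $(\mathbb R/41\mathbb Z)\times\mathbb R$, where $r_{\rm wcon}=20.5$. Without rescaling, let $o=(0,0)$ and $\rho=10.2$, with data $y_1=(-10,0)$ and $y_{2,3}=(10,\pm\sqrt3)$.

The point $x=(11,0)$ has cost $24$, so it lies in $\mathcal D$. Its minimizing geodesics to the data have directions $(1,0)$ and $(-\frac12,\pm\frac{\sqrt3}2)$, which sum to zero. With logarithms of smallest norm, $x$ would be a fixed point, although $(9,0)$ has the lower cost $23$. A related example on the circle, for $q=2$, is given in [2].

Here $d(x,y_1)=20$ and $\delta(x,y_1)=21$, so the two distances can differ even on $\mathcal D$.

### 4.2 Comparison with the earlier proof

| Task | In [4] | Here |
|---|---|---|
| Regularity of the logarithm | Invariance of domain (Appendix A.1) | Inverse function theorem |
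| Hinge inequality | Cited Hessian bound, then triangle, angle and hinge comparisons (Appendix A.2) | One variation and Taylor's formula |
| Location of the global minimum | Cited from [1] | One use each of (3) and (4) |
| Convergence of the whole sequence | Theorems 6.7 and 6.8, continuity of $W$ at the data, finiteness of the fixed-point set | No separate argument |
| Behaviour at a data point | Lemmas 6.11 and 6.12, once convergence is known | Identity (9) along record minima |

Lemmas 3.2 and 3.3 have no counterpart in [4]. That proof applies the hinge comparison to the new iterate without first showing that the step stays in the weakly convex ball, and it identifies $d$ with $\delta$ on $\mathcal D$. The two lemmas settle both points.

## 5 Conclusion

Under the hypotheses of [4], convergence of the $L_q$ Weiszfeld algorithm follows from smoothness of the logarithm and the inequalities (3) and (4). They confine the iterates, force the step lengths to zero, and make every stationary point of the data ball the strict global minimum. Only textbook facts are used without proof.

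## Appendix A

### A.1 The logarithm map: Proof of Lemma 2.1

We use the first and second variation formulas for energy. We also use Jacobi's theorem: a geodesic with an interior point conjugate to its initial point can be shortened by an arbitrarily small variation with fixed ends. See [6, Chapters 9 and 11].

Fix $x,y\in U$, and let $\sigma(\tau)=\exp_x(\tau\log_xy)$ for $0\le\tau\le1$.

**Step 1. Smoothness.** Since $U$ is open, $\sigma$ can be prolonged slightly beyond $y$ within $U$. By weak convexity the prolongation is still a shortest path in $U$, so $y$ is not conjugate to $x$ along $\sigma$. By the inverse function theorem, the map $(x',u)\mapsto(x',\exp_{x'}u)$ is a local diffeomorphism at $(x,\log_xy)$. The geodesics given by its local inverse are close to $\sigma$, so they lie in $U$. By uniqueness, that smooth inverse is the logarithm.

**Step 2. Hinge inequality.** Put $f=\delta(\cdot,y)^2$, which is smooth by Step 1. For $u\in T_x\mathcal M$, let $P$ be the parallel field along $\sigma$ with $P(0)=u$. For small $|s|$, the path

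$$\sigma_s(\tau)=\exp_{\sigma(\tau)}\big(s(1-\tau)P(\tau)\big)$$

joins $\exp_x(su)$ to $y$ within $U$. Its energy $E(s)=\int_0^1\|\dot\sigma_s\|^2\,d\tau$ is therefore at least $f(\exp_x(su))$, with equality at $s=0$.

The curves $s\mapsto\sigma_s(\tau)$ are geodesics, so the second variation has no boundary term. With $\mathrm{Rm}$ denoting the curvature tensor,

$$E'(0)=-2\langle u,\log_xy\rangle,\qquad E''(0)=2\int_0^1\Big(\|u\|^2-(1-\tau)^2\langle \mathrm{Rm}(P,\dot\sigma)\dot\sigma,P\rangle\Big)d\tau\le2\|u\|^2 .$$

Thus $\nabla f(x)=-2\log_xy$ and $\operatorname{Hess}f(u,u)\le2\|u\|^2$ at every $x\in U$. Taylor's formula along the geodesic in $U$ from $x$ to $z$ gives

$$f(z)\le\|\log_xy\|^2-2\langle\log_xy,\log_xz\rangle+\|\log_xz\|^2,$$

which is (3).

**Step 3. Tangent inequality.** We may assume $x\ne c$. If $c=o$, the geodesic from $x$ to $z$ lies in $U=B(c,R)$. If $c,x,z\in\bar B$, it lies in $\bar B\subset B(c,R)$. In both cases $d(\cdot,c)$ is convex along it and agrees there with $\delta(\cdot,c)$. By Step 2, the initial derivative of this function is $-\langle\log_xc,\log_xz\rangle/d(x,c)$. By convexity, that derivative is at most $d(z,c)-d(x,c)$, which is (4). $\square$
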